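# A Sharp Exactness Threshold for Moment Dual Dynamic Programming with Finite Input Sets, and Lower Bounds from Storage Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment Dual Dynamic Programming (Moment DDP), due to Hohmann, Warrington and Lygeros, approximates value functions by point-wise maxima of polynomial cuts. Its known guarantee places the final lower bound between the undecomposed moment relaxation and the true optimal cost. We show how far this can be improved.

Suppose that the dynamics are quadratic, the other data have degree at most the relaxation order $k$, each stage lists at most $r\ge2$ inputs, and the initial distribution has at most $s$ atoms. With extreme forward solutions and sufficiently accurate backward solutions, the algorithm reaches the true optimum to any tolerance once $k\ge 2rs$, whatever the horizon and state dimension. The threshold is sharp: a scalar storage problem with optimal cost 1 admits no positive lower bound at any $k<2rs$.

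A single stage with an infinite input set can force an order doubly exponential in the horizon $T$, whichever cuts are generated. We also construct a problem that Moment DDP, initialized with uniform distributions, solves in one iteration at order 4, while the undecomposed relaxation needs order $(4\epsilon)^{-2^{T-4}}$ for accuracy $\epsilon$. For fixed rational stage data and initial state, no separation is more than doubly exponential.

## 1. Introduction

Dual Dynamic Programming (DDP) (Pereira and Pinto, 1991) alternates between simulating a trajectory and adding affine lower bounds, or cuts, to the value functions along it. Nonconvex problems need other cuts. Zou et al. (2019) use Lagrangian cuts on binary states, while Ahmed et al. (2022) and Zhang and Sun (2022) use nonlinear cuts. These methods rely on global solutions of nonconvex stage problems. Iteration bounds for DDP methods are given by Lan (2022) and Zhang and Sun (2022).

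For polynomial problems, moment relaxations (Lasserre et al., 2008; Savorgnan et al., 2009) require only semidefinite programming. They use one polynomial per value function and become accurate as the order $k$ grows. Rates for such hierarchies appear in Korda et al. (2017) and Schlosser et al. (2024), and slowly converging static examples in Henrion et al. (2024). Point-wise maxima offer a larger class of approximations (see Beuchat et al., 2019).

Hohmann et al. (2018) combined these ideas in Moment DDP. Their Theorem 2, stated for two stages and extended by an induction sketch, places the limiting lower bound in the interval
$$\rho_k^*\le\hat\theta_{LB}\le\rho^*.$$
Here $\rho^*$ is the optimal cost and $\rho_k^*$ is the value of the undecomposed relaxation. This gives the point-wise maximum no guaranteed advantage over a single polynomial. Nor do lower bounds for the undecomposed hierarchy limit the algorithm, which might exceed $\rho_k^*$. We know of no earlier result that locates its output within the interval.

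Our contributions are as follows, stated here for quadratic dynamics.

- With $r$ inputs per stage, $s$ initial atoms, data of degree at most $k$ and extreme forward solutions, Moment DDP is exact for $k\ge2rs$ (Theorem 1). Below this order, its worst-case error is the entire range of the cost (Theorem 2).
- With binary inputs and one initial state, order 4 therefore suffices, while the undecomposed relaxation can need order $2^{T/2}$. The requirement of extreme solutions cannot be dropped (Theorem 3).
- Finiteness is necessary. Any infinite compact basic semialgebraic input set, used at just one stage, can force a doubly exponential order (Theorem 4).
- Two scalar problems that differ only in some suboptimal first-stage inputs behave in opposite ways. From uniform initial moments, Moment DDP solves the first in one iteration at order 4. On the second, every run needs doubly exponential order, as does the undecomposed relaxation of the first (Theorem 5). For fixed rational data and initial state, this growth is the largest possible (Proposition 1).

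Section 2 states the problem and Section 3 recalls the algorithm. Section 4 proves exactness, Section 5 gives the lower bounds, and Section 6 concludes.

### 1.1. Notation and preliminaries

Let $\mathbb R[w]_d$ denote the polynomials in $w$ of degree at most $d$, and $\delta_a$ the Dirac measure at $a$. We write $\nu\equiv_d\nu'$ if two measures or functionals agree on the polynomials in the state of degree at most $d$.

A set $\mathbf K=\{w:g_j(w)\ge0\}$ always comes with its list of constraints, in which an equality counts as two inequalities. As Hohmann et al. suggest, every list includes a redundant ball constraint $R^2-|w|^2\ge0$. The cone $Q_k(\mathbf K)$ consists of the polynomials $\sigma_0+\sum_j\sigma_jg_j$ in which the $\sigma_j$ are sums of squares and each term has degree at most $2k$.

Let $\mathcal L_k(\mathbf K)$ be the set of linear functionals $L$ on $\mathbb R[w]_{2k}$ that are nonnegative on $Q_k(\mathbf K)$ and satisfy $L(1)=1$. It contains the probability measures on $\mathbf K$. For nonempty $\mathbf K$, the ball constraint makes it compact and gives
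$$\min_{L\in\mathcal L_k(\mathbf K)}L(p)=\sup\{c:p-c\in Q_k(\mathbf K)\},\qquad p\in\mathbb R[w]_{2k}\tag{1}$$
(Josz and Henrion, 2016).

For a finite set $A$ and $a\in A$, let $e_a$ be a product of $|A|-1$ affine functions that equals 1 at $a$ and vanishes on the rest of $A$.

## 2. Problem statement and background

### 2.1. Finite horizon problem

At stage $t=0,\dots,T-1$, the state lies in $\mathbf X_t\subset\mathbb R^n$ and the state-input pair in $\mathbf C_t$, whose constraints include those of $\mathbf X_t$. The stage cost is $l_t(x,u)$, the next state is $x^+=f_t(x,u)$, and the terminal cost on $\mathbf X_T$ is $H$. An input is *admissible* at $x$ if $(x,u)\in\mathbf C_t$ and $f_t(x,u)\in\mathbf X_{t+1}$. The assumptions of Hohmann et al. hold throughout:

**Assumption 1.** All data are polynomial, the sets $\mathbf X_t$ and $\mathbf C_t$ are compact, and every $x\in\mathbf X_t$ with $t<T$ has an admissible input.

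Define the Bellman operator
$$\mathcal B_tM(x)=\min_{u\text{ admissible}}\{l_t(x,u)+M(f_t(x,u))\}.$$
The value functions are $V_T^*=H$ and $V_t^*=\mathcal B_tV_{t+1}^*$. For an initial distribution $\nu_0$, the optimal cost is $\rho^*=\int V_0^*\,d\nu_0$.

The next assumption is used only where stated.

**Assumption 2.** All costs and constraints have degree at most $k$. The input at stage $t$ is confined to a set $\mathbf U_t$ of at most $r$ points, where $r\ge2$. This is imposed by equalities $h(u)=0$, with $h$ running through a basis of the polynomials of degree at most $|\mathbf U_t|$ that vanish on $\mathbf U_t$.

For a binary input this is the constraint $u^2=u$. Further constraints on $(x,u)$ are allowed.

### 2.2. The undecomposed relaxation

Let $\kappa\ge2$ bound the degrees of the dynamics, and put $d=\lfloor2k/\kappa\rfloor\le k$. This is the cut degree of Hohmann et al. for dynamics of degree $\kappa$. For affine dynamics we take $\kappa=2$, which halves the degree they permit. We assume that $d\ge1$ and that the costs have degree at most $2k$.

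Hohmann et al. include a clock in the state. At clock values $t$ and $t+1$, a polynomial of degree at most $d$ restricts to a pair in
$$\mathcal P_d=\{(V,W)\in\mathbb R[x]_d^2:\deg(V-W)<d\}.$$
We substitute the clock values and work with these pairs. Dropping the condition on $V-W$ changes none of our proofs. The moment form of the dynamics is
$$\mathbf m_t(V-W\circ f_t)+\mathbf q_{t+1}(W)=\mathbf q_t(V)\qquad\text{for all }(V,W)\in\mathcal P_d.\tag{2}$$
Taking $W=0$ shows that $\mathbf m_t\equiv_{d-1}\mathbf q_t$. With $\mathbf q_0=\nu_0$, the undecomposed relaxation is
$$\rho_k^*=\min\Big\{\sum_{t<T}\mathbf m_t(l_t)+\mathbf q_T(H):\ \mathbf m_t\in\mathcal L_k(\mathbf C_t),\ \mathbf q_{t+1}\in\mathcal L_k(\mathbf X_{t+1}),\ (2)\text{ holds}\Big\}.\tag{3}$$

## 3. Moment DDP

Each stage $t\ge1$ stores a list of cuts with point-wise maximum $M_t$. The only cut at stage $T$ is $H$. For a constant $\bar y$ that exceeds all value functions, let
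$$\mathbf Y_t=\{(x,y):x\in\mathbf X_t,\ y\le\bar y,\ y\ge V(x)\text{ for each cut }V\text{ of stage }t\}.$$

### 3.1. The backward recursion

Given trial moments $\mathbf q_t$, the backward problem is
$$\sup\{\mathbf q_t(V):(V,W)\in\mathcal P_d,\ \ l_t-V+W\circ f_t\in Q_k(\mathbf C_t),\ \ y-W\in Q_k(\mathbf Y_{t+1})\}.\tag{4}$$
It is solved for decreasing $t$, and $V$ becomes a cut of stage $t$. The supremum need not be attained, so we allow any feasible pair within $\eta\ge0$ of it.

### 3.2. The forward simulation

Starting from $\mathbf q_0=\nu_0$, the forward problem
$$\min\{\mathbf m_t(l_t)+\mathbf q_{t+1}(y):\ \mathbf m_t\in\mathcal L_k(\mathbf C_t),\ \mathbf q_{t+1}\in\mathcal L_k(\mathbf Y_{t+1}),\ (2)\text{ holds}\}\tag{5}$$
is solved exactly for increasing $t$.

For the same data, (4) and (5) have equal values. To see this, dualize (2), exchange minimum and supremum by compactness, apply (1) to the two inner problems, and absorb the resulting constants into $V$ and $W$.

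We call a solution of (5) *extreme* if $\mathbf m_t$ is an extreme point of the set of optimal $\mathbf m_t$. This holds if the optimal $\mathbf m_t$ is unique, or if ties are broken lexicographically in its moments.

### 3.3. The algorithm

A first backward recursion over $t=T-1,\dots,1$ uses the moments of chosen probability measures on $\mathbf X_t$. Hohmann et al. suggest uniform ones. Each iteration then consists of a forward simulation and a backward recursion at the resulting moments. It reports
$$\rho_{UB}=\sum_{t<T}\mathbf m_t(l_t)+\mathbf q_T(H),\qquad \theta_{LB}=\text{the value of (4) at }t=0.$$
The algorithm stops when $\rho_{UB}-\theta_{LB}<\epsilon$. A *run* is any execution consistent with these rules. A forward simulation gives a feasible point of (3), so a run that stops has $\theta_{LB}>\rho_k^*-\epsilon$.

## 4. Convergence properties

Lemma 1 records the validity of the cuts. Lemmas 2 and 3 show that the relaxed epigraph is exact at distributions with few atoms. Lemma 4 shows that the forward simulation preserves such distributions, and Theorem 1 follows.

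**Lemma 1.** *Every feasible pair of (4) satisfies $V\le l_t+W\circ f_t$ on $\mathbf C_t$ and $W\le M_{t+1}$ on $\mathbf X_{t+1}$. Throughout every run,*
$$M_t\le\mathcal B_tM_{t+1}\le V_t^*\ \text{ on }\mathbf X_t\quad(1\le t<T),\qquad \theta_{LB}\le\int\mathcal B_0M_1\,d\nu_0\le\rho^*.$$

*Proof.* Use backward induction from $M_T=V_T^*$. If $M_{t+1}\le V_{t+1}^*$, then $(x,M_{t+1}(x))\in\mathbf Y_{t+1}$ for all $x\in\mathbf X_{t+1}$. Evaluating the certificates in (4) gives the two inequalities for $(V,W)$, and hence $V\le\mathcal B_tM_{t+1}$. This persists because $M_{t+1}$ only increases. ∎

Say that a functional $L$ *pins* a block of variables $x$ to a finite set $A$, with $|A|\le k$, if $L(h^2)=0$ for every $h\in\mathbb R[x]_{|A|}$ that vanishes on $A$. The next lemma is a version of the standard kernel argument for moment matrices on finite varieties (see Laurent, 2007).

**Lemma 2.** *Let $L\in\mathcal L_k(\mathbf K)$, in variables $w=(x,v)$, pin $x$ to $A$, and let $p\in\mathbb R[w]_{2k}$.*

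*(a) If $p(a,\cdot)=0$ for all $a\in A$, then $L(p)=0$.*

*(b) If $L$ also pins $v$ to $B$ and $p$ vanishes on $A\times B$, then $L(p)=0$.*

*Proof.* Let $\mathcal N=\{h\in\mathbb R[w]_k:L(h^2)=0\}$. By the Cauchy–Schwarz inequality, $\mathcal N$ is a subspace, and $L(hg)=0$ for $h\in\mathcal N$ and $\deg g\le k$. If $h\in\mathcal N$ has degree below $k$, then
$$0\le L\big(h^2(R^2-|w|^2)\big)=-\sum_iL\big((w_ih)^2\big),$$
so each $w_ih$ lies in $\mathcal N$. A monomial $g$ with $\deg(hg)\le2k$ factors as $g_1g_2$ with $\deg(hg_1)\le k$ and $\deg g_2\le k$. Hence
$$L(hg)=0\qquad\text{whenever }h\in\mathcal N\text{ and }\deg(hg)\le2k.\tag{6}$$

For $|\alpha|\le|A|$, the polynomial $x^\alpha-\sum_aa^\alpha e_a(x)$ lies in $\mathcal N$. We may therefore repeatedly replace factors $x^\alpha$ of degree $|A|$ in the monomials of $p$ by their interpolants. This does not raise the degree, and it changes neither $L(p)$, by (6), nor the values of $p$ for $x\in A$. So we may assume that $p$ has degree below $|A|$ in $x$.

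In case (a), we then have $p=\sum_\beta p_\beta(x)v^\beta$ with every $p_\beta\in\mathcal N$, and (6) applies.

In case (b), reduce the degree in $v$ below $|B|$ as well. Both factors of each remaining monomial $x^\alpha v^\beta$ have degree below $k$, so each can be replaced by its interpolant. This gives $L(p)=\sum_{a,b}p(a,b)L(e_ae_b)=0$. ∎

**Lemma 3.** *Let the cuts of stage $t$ and the constraints of $\mathbf X_t$ have degree at most $k$. Let $\nu$ be a probability measure on $\mathbb R^n$ with finite support $A$, where $2|A|\le d$. If $\mathbf q\in\mathcal L_k(\mathbf Y_t)$ and $\mathbf q\equiv_d\nu$, then*
$$A\subset\mathbf X_t,\qquad\mathbf q\equiv_{2k}\nu,\qquad\mathbf q(y)\ge\int M_t\,d\nu.$$

*Proof.* Since $2|A|\le d$, the functional $\mathbf q$ pins $x$ to $A$. For $p\in\mathbb R[x]_{2k}$, Lemma 2(a) gives $\mathbf q(p)=\mathbf q(\sum_ap(a)e_a)=\int p\,d\nu$.

For each constraint $g$ of $\mathbf X_t$ we have $\deg(e_a^2g)\le2k$. Thus $0\le\mathbf q(e_a^2g)=\nu(a)g(a)$, and $A\subset\mathbf X_t$.

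Finally, let $V_a$ be a cut with $V_a(a)=M_t(a)$. Lemma 2(a) and the constraints $y\ge V_a$ give
$$\mathbf q(y)=\sum_a\mathbf q(e_a^2y)\ge\sum_a\mathbf q(e_a^2V_a)=\sum_a\nu(a)M_t(a).\qquad∎$$

**Lemma 4.** *Let Assumption 2 hold at stage $t$, and let $d\ge2rs$. Suppose that $\mathbf q_t\equiv_d\nu$, where $\nu$ is a probability measure supported on at most $s$ points of $\mathbf X_t$. Then:*

*(a) Problems (4) and (5) have value $\int\mathcal B_tM_{t+1}\,d\nu$.*

*(b) The optimal $\mathbf m_t$ are exactly the measures that divide each atom $a$ of $\nu$ among the inputs attaining $\mathcal B_tM_{t+1}(a)$. The extreme ones use a single input per atom.*

*(c) The functional $\mathbf q_{t+1}$ agrees on $\mathbb R[x]_{2k}$ with the image of $\mathbf m_t$ under $f_t$.*

*Proof.* Let $(\mathbf m_t,\mathbf q_{t+1})$ be feasible, and let $A$ be the support of $\nu$. Since $2s<d$ and $\mathbf m_t\equiv_{d-1}\nu$, the functional $\mathbf m_t$ pins $x$ to $A$.

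For each equality $h(u)=0$ in Assumption 2, we have $\mathbf m_t(h(1\pm h)^2)=0$, because $3r\le2k$. Subtracting the two identities gives $\mathbf m_t(h^2)=0$. So $\mathbf m_t$ pins $u$ to $\mathbf U_t$.

Put $Z=A\times\mathbf U_t$, which has at most $rs$ points. By Lemma 2(b),
$$\mathbf m_t(p)=\sum_{\zeta\in Z}p(\zeta)\,\mathbf m_t(e_\zeta^2)\qquad\text{for all }p\in\mathbb R[x,u]_{2k}.$$
Thus $\mathbf m_t$ is a probability measure $\mu$ on $Z$ with state marginal $\nu$. For each constraint $g$ of $\mathbf C_t$ we have $0\le\mathbf m_t(e_\zeta^2g)=\mu(\zeta)g(\zeta)$, so $\mu$ is supported on $\mathbf C_t$.

Let $\nu'$ be the image of $\mu$ under $f_t$. Taking $V=W$ in (2) gives $\mathbf q_{t+1}\equiv_d\nu'$. Since $\nu'$ has at most $rs$ atoms, Lemma 3 applies. It yields (c), shows that $\mu$ uses only admissible inputs, and bounds the objective below by
$$\int(l_t+M_{t+1}\circ f_t)\,d\mu.$$

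Conversely, take any $\mu$ with marginal $\nu$ that uses admissible inputs. It attains this bound when $\mathbf q_{t+1}$ is the image of $\nu'$ under $x\mapsto(x,M_{t+1}(x))$. Minimizing atom by atom proves (a). The optimal $\mu$ form a product of simplices, one per atom, which proves (b). ∎

Let $\mathbf S_t$ be the set of states reachable at stage $t$ from the support of $\nu_0$.

**Theorem 1.** *Let Assumption 2 hold. Let $\nu_0$ be supported on at most $s$ points, each of mass at least $\omega$, and let*
$$d=\lfloor2k/\kappa\rfloor\ge2rs,\qquad\eta<\omega\epsilon/T^2.$$
*Then every run with extreme forward solutions stops within $1+\sum_{t=1}^{T-1}|\mathbf S_t|$ iterations, with*
$$\rho^*-\epsilon<\theta_{LB}\le\rho^*\le\rho_{UB}<\rho^*+\epsilon.$$

*Proof.* By Lemma 4 and induction on $t$, each forward simulation moves the atoms of $\nu_0$ along feasible trajectories. Atoms may merge but never split, so there are always at most $s$ of them, each of mass at least $\omega$. The value $\rho_{UB}$ is the expected cost of these trajectories, and so is at least $\rho^*$. Together with Lemma 1, this proves the inequalities at termination.

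To bound the number of iterations we use the usual saturation argument for DDP (Lan, 2022; Zhang and Sun, 2022). Put $\eta'=\eta/\omega$. A new cut $V$ lies below $\mathcal B_tM_{t+1}$ by Lemma 1, and its integral is within $\eta$ of that function's by Lemma 4(a). Hence
$$V(a)\ge\mathcal B_tM_{t+1}(a)-\eta'\qquad\text{at every visited atom }a.\tag{7}$$

For $t\ge1$, call $(t,a)$ *settled* if $M_t(a)\ge V_t^*(a)-(T-t)\eta'$. All pairs $(T,a)$ are settled, and settled pairs remain so. If the forward simulation moves $a$ by input $u$ to a settled pair $(t+1,b)$, then
$$\begin{aligned}V_t^*(a)\ge\mathcal B_tM_{t+1}(a)&=l_t(a,u)+M_{t+1}(b)\\&\ge l_t(a,u)+V_{t+1}^*(b)-(T-t-1)\eta'\\&\ge V_t^*(a)-(T-t-1)\eta'.\end{aligned}\tag{8}$$

If an iteration visits unsettled pairs, take one with the largest $t$. By (7) and (8), the ensuing backward recursion settles it. There are therefore at most $\sum_{t=1}^{T-1}|\mathbf S_t|$ such iterations.

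In any other iteration, (8) holds at every step. At $t=0$, with Lemma 4(a), it gives $\theta_{LB}\ge\rho^*-(T-1)\eta'$. It also gives
$$l_t(a,u)\le V_t^*(a)-V_{t+1}^*(b)+(T-t-1)\eta',$$
which sums to $\rho_{UB}\le\rho^*+\binom T2\eta'$. The gap is at most $T^2\eta'<\epsilon$, and the run stops. ∎

Moment DDP can thus outperform even the dense Lasserre hierarchy. Take $T$ odd, $x_0=-T$, $\mathbf X_t=[-T,T]$, $x^+=x+2u^2$ with $u\in\{0,1\}$, no stage costs, and $H=x^2$. Theorem 1 certifies $\rho^*=1$, to any tolerance, at order 4 within $T(T+1)/2$ iterations. The dense relaxation of the same problem, $\min(2\sum_tu_t-T)^2$ over $\{0,1\}^T$, has value 0 at every order below $T/2$ (Grigoriev, 2001; Laurent, 2003).

## 5. Lower bounds from storage problems

All examples have a scalar state and quadratic dynamics, so $d=k$. Our limitations on *every* run use only the inequalities of Lemma 1. They therefore also hold for any other choice of trial moments, and with exact nonnegativity in place of sums of squares.

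**Lemma 5.** *Suppose that a finitely supported randomized policy has expected cost $c$ before stage $t\ge1$ and produces the state distribution $\nu$ at stage $t$. Let $\tilde\nu\equiv_d\nu$ be a finitely supported probability measure on $\mathbf X_t$. Then*
$$\rho_k^*\le c+\int V_t^*\,d\tilde\nu.$$
*If $t=1$, the same bound holds for $\theta_{LB}$ in every run.*

*Proof.* Follow the policy up to stage $t$, replace $\nu$ by $\tilde\nu$, and continue optimally. The resulting measures satisfy (2), which proves the first claim.

If $t=1$, Lemma 1 shows that every feasible pair at stage 0 satisfies
$$\int V\,d\nu_0\le c+\int W\,d\nu=c+\int W\,d\tilde\nu\le c+\int V_1^*\,d\tilde\nu.\qquad∎$$

### 5.1. Storage with finite input sets

Consider a store of capacity $2N$ that must end empty. Thus $\mathbf X_t=[0,2N]$ for $t<T$, $\mathbf X_T=\{0\}$ and $H=0$. After a free charging phase, specified below, it is emptied using binary inputs:

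- For $j=1,\dots,\lceil\log_2(N+1)\rceil$, there is a free stage $x^+=x-2^ju^2$.
- The last stage is a *dump*, $x^+=x(1-u)$, with cost $u$.

Assumption 1 holds, and every trajectory costs 0 or 1. At the start of the emptying phase, the value function is 0 at even integer levels and 1 at odd ones.

Give level $i\in\{0,\dots,2N\}$ the mass $2^{1-2N}\binom{2N}i$. Restricting to odd and to even levels defines probability measures $\pi_{\rm odd}$ and $\pi_{\rm even}$. The classical finite-difference identity $\sum_i(-1)^i\binom{2N}ip(i)=0$, valid for $\deg p<2N$, says that
$$\pi_{\rm odd}\equiv_{2N-1}\pi_{\rm even}.\tag{9}$$

**Theorem 2.** *For all $r\ge2$ and $s\ge1$, there is a scalar problem with quadratic dynamics, data of degree at most $r$, at most $r$ inputs per stage and $s$ initial atoms, such that all trajectory costs lie in $\{0,1\}$ and $\rho^*=1$, but every run of order $k<2rs$ has $\theta_{LB}\le0$ at all iterations.*

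*Proof.* Take $N=rs$ and the initial levels $2rj+1$ for $0\le j<s$. Use one charging stage,
$$x^+=x+2u^2,\qquad u\in\{0,1,\sqrt2,\dots,\sqrt{r-1}\}.$$
Every successor of an initial level is odd, so $\rho^*=1$. Each odd level in $[0,2N]$ arises from exactly one initial level and one input. Hence $\pi_{\rm odd}$ is the image of a measure on these pairs, and we let $\nu_0$ be its state marginal. For $k<2N$, apply Lemma 5 with $t=1$, $c=0$ and $\tilde\nu=\pi_{\rm even}$. ∎

Spreading the charging phase over several stages separates the algorithm from its relaxation.

**Theorem 3.** *For every even $T\ge4$, there is a scalar problem with quadratic data, binary inputs, one initial state and $\rho^*=1$ such that:*

*(i) At order 4 with $\eta<\epsilon/T^2$, every run with extreme forward solutions stops within $T2^{T/2-1}$ iterations, with $\theta_{LB}>1-\epsilon$.*

*(ii) $\rho_k^*=0$ for all $k<2^{T/2}$.*

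*(iii) If forward solutions need not be extreme, then for each $k<2^{T/2}$ some run stops with $\theta_{LB}=\rho_{UB}=0$.*

*(iv) Every run needs at least $2^{T/2}/k-1$ iterations to reach $\theta_{LB}>0$.*

*Proof.* Write $T=2h+2$, and take $N=2^h$ and $x_0=1$. Use the charging stages $x^+=x+2^ju^2$ for $j=1,\dots,h$. The levels reachable at stage $h$ are exactly the $N$ odd ones. Thus $\rho^*=1$ and $|\mathbf S_t|\le N$, and Theorem 1 gives (i).

For (ii), a randomized policy produces $\pi_{\rm odd}$ at stage $h$. By (9), the construction in Lemma 5 gives a feasible point of (3) with cost 0. The value cannot be negative, because each $l_t$ is either $0$ or $u=u^2+(u-u^2)$, and so lies in $Q_k(\mathbf C_t)$.

For (iii), use the state measures of this feasible point as initial moments, and extend them by $y=0$. While all cuts are zero, these measures are feasible in (5) with value 0, and $(V,W)=(0,0)$ is feasible in (4). Both are therefore optimal. A run that returns them stops after one iteration.

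For (iv), Lemma 1 gives $\theta_{LB}\le M_h(a)$ at every odd level $a$, while every cut of stage $h$ is nonpositive at the even levels. If a cut $V$ is positive at $j$ odd levels, then $V-c$ has at least $2j$ sign changes for small $c>0$. Hence $j\le k/2$. After $z$ iterations there are $z+1$ cuts, so $\theta_{LB}>0$ requires $(z+1)k/2\ge N$. ∎

By (iv), the iteration bound of Theorem 1 is tight on this family at order 4, up to a factor $O(T)$.

### 5.2. Storage with infinite input sets

The next two constructions use repeated squaring, a standard source of doubly exponential scales in real algebraic geometry (Grigoriev and Vorobjov, 2001; Jeronimo et al., 2013). We use it to obtain bounds that survive any number of cuts.

**Theorem 4.** *For every infinite compact basic semialgebraic set $\mathbf U$, there is a constant $C$ with the following property. For each $T\ge3$, there is a scalar problem with quadratic dynamics, one initial state, input set $\mathbf U$ at one stage and at most two inputs at the others, such that $\rho^*=1$ and every run has*
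$$\theta_{LB}\le Ck\,2^{-2^{T-3}}.$$

*Proof.* Some coordinate projection of $\mathbf U$ is infinite and semialgebraic, so it contains an interval. We can therefore choose $\psi(u)=\lambda(u_i-c_0)^2$ and $b>0$ such that
$$[0,b]\subset\psi(\mathbf U)\subset[0,1/2].$$

Start at $x_0=1/2$ and apply $x^+=x^2$ for $T-2$ stages, reaching $a=2^{-2^{T-2}}$. Then apply $x^+=x+\psi(u)$ with $u\in\mathbf U$, and finish with the dump. The state sets are $[0,1/2]$ up to stage $T-2$, then $[0,1]$, then $\{0\}$. Only the dump has a cost. It cannot be avoided, so $\rho^*=1$.

By Lemma 1, $\theta_{LB}\le M_{T-2}(a)=V(a)$ for some feasible pair $(V,W)$ of stage $T-2$. Suppose that $c=V(a)>0$. Lemma 1 gives
$$c\le W\le1\ \text{ on }[a,a+b],\qquad W(0)\le0.$$
The polynomial $1+c-2W$ is thus bounded by $1-c$ in absolute value on $[a,a+b]$, and is at least $1+c$ at 0. Chebyshev's bound on the growth of a polynomial outside an interval gives
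$$1+c\le(1-c)\cosh\big(k\operatorname{arcosh}(1+2a/b)\big)\le(1-c)\,e^{2k\sqrt{a/b}}.$$
In particular $c<1$. Since $(1+c)/(1-c)\ge e^{2c}$, we obtain $c\le k\sqrt{a/b}$. Take $C=b^{-1/2}$. ∎

Now consider a store whose content can grow, but only from a nonzero level. Let $\mathbf X_t=\{x\ge0,\ 1-x\ge0\}$, $x_0=0$ and $H=1-x$. There are two inputs, and $x^+=uv$ at every stage. Stages $t\ge1$ are free, with constraints
$$u^2\le16x,\qquad v^2\le1.$$
At stage 0 we have $u\in\{0,1\}$ and cost $2u$. There are two variants of this stage:

- In **Problem A**, $v=1$, and the two input pairs are listed as in Assumption 2.
- In **Problem B**, $0\le v\le1$, so a partial charge is available at the same price.

For $t\ge1$, the successors of $x$ form the interval $[0,\min\{1,4\sqrt x\}]$. Hence
$$V_t^*(0)=1,\qquad0\le V_t^*(x)\le1-x^{2^{t-T}}.\tag{10}$$
In both problems $\rho^*=1$, attained by leaving the store empty.

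**Lemma 6.** *For $0<\tau<1$ and $a=\tau/k^2$, there are finitely supported probability measures $\alpha,\beta$ on $[0,1]$ with*
$$(1-\tau)\delta_0+\tau\alpha\ \equiv_k\ (1-\tau)\delta_a+\tau\beta.$$

*Proof.* Equip $\mathbb R[x]_k$ with the supremum norm on $[0,1]$. By Markov's inequality $\|p'\|\le2k^2\|p\|$, the functional $\ell(p)=(1-\tau)(p(a)-p(0))$ has norm at most $2\tau$.

The dual unit ball is the convex hull of the signed point evaluations. So $\ell$ is a difference of two finitely supported positive measures of combined mass at most $2\tau$. Their masses are equal, because $\ell(1)=0$. Adding the same multiple of $\delta_0$ to both gives $\ell=\tau(\alpha-\beta)$ with probability measures $\alpha,\beta$. ∎

**Theorem 5.** *Let $T\ge4$.*

*(i) For Problem A, take $k=4$ and uniform initial moments. Solve the first backward recursion exactly and later ones with $\eta<\epsilon/T$. Then every run stops after one iteration, with $\rho_{UB}=1$ and $\theta_{LB}>1-\epsilon$.*

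*(ii) For Problem A and every $k$, $\ \rho_k^*\le1-\frac14k^{-2^{4-T}}$.*

*(iii) For Problem B, every $k$ and every run, $\ \theta_{LB}\le1-\frac14k^{-2^{4-T}}$.*

*In (ii) and (iii), accuracy $\epsilon$ therefore requires $k\ge(4\epsilon)^{-2^{T-4}}$.*

*Proof.* (i) We first show that all initial cuts are zero. For $1\le t<T$ we have $V_t^*=0$ on $[1/16,1]$, so every feasible $V$ is nonpositive there. The three-point Gauss rule on $[0,1]$ has positive weights and is exact up to degree 5. Its nodes $\frac12$ and $\frac12\pm\frac{\sqrt{15}}{10}$ lie in $(1/16,1)$. Hence $\int_0^1V\le0$, and equality forces three double zeros, so that $V=0$.

The pair $(0,0)$ is feasible at stage $T-1$, because $y=(y-H)+(1-x)$. By induction it is feasible at earlier stages, where $y\ge0$ is a constraint. So $V=0$ is the unique optimal initial cut.

In the first forward simulation, Lemma 4 at stage 0 forces $u=0$ and $\mathbf q_1\equiv_4\delta_0$.

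Suppose that $\mathbf q_t\equiv_4\delta_0$ for some $t\ge1$. Any feasible $\mathbf m_t$ has $\mathbf m_t(x)=\mathbf m_t(x^2)=0$, and the constraint $u^2\le16x$ gives $\mathbf m_t(u^2)=0$. Thus $\mathbf m_t$ pins $(x,u)$ to the origin. By Lemma 2(a), $\mathbf m_t(p(x)-p(uv))=0$ for $\deg p\le4$, and (2) gives $\mathbf q_{t+1}\equiv_4\delta_0$. By Lemma 3 the stage value is at least $M_{t+1}(0)$, and Dirac measures attain this value.

It follows that $\rho_{UB}=H(0)=1$. The backward recursion gives $M_t(0)\ge M_{t+1}(0)-\eta$ for each $t\ge1$. Since $M_1\ge0$, Lemma 4(a) yields
$$\theta_{LB}=\min\{M_1(0),\,2+M_1(1)\}\ge1-(T-1)\eta>1-\epsilon.$$

(ii) and (iii) Choose $u=1$ at stage 0 with probability $\tau$, at expected cost $2\tau$. The distribution $(1-\tau)\delta_0+\tau\alpha$ of Lemma 6 can then be produced at stage 2 in Problem A, and at stage 1 in Problem B.

Put $\gamma=2^{2-T}\le1/4$. By Lemma 5 and (10), both quantities to be bounded are at most
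$$2\tau+(1-\tau)(1-a^\gamma)+\tau\le1-a^\gamma+3\tau.$$
With $\tau=k^{-4\gamma}/16$ we have $a^\gamma=16^{-\gamma}k^{-\gamma(2+4\gamma)}\ge\frac12k^{-4\gamma}$. The bound is therefore at most $1-\frac5{16}k^{-4\gamma}$. ∎

### 5.3. The largest possible separation

It remains to show that doubly exponential order always suffices. The preprint of Korda et al. (2023) states rates for sparse hierarchies whose exponents depend only on the individual blocks. By Theorem 5(ii), no rate of that form holds for (3) under Assumption 1 alone. We instead use a penalty and approximate partial minima by polynomials, in the manner of Grimm et al. (2007). We need two published bounds.

**(F1)** (Jeronimo et al., 2013, Theorem 1.) Let a set in $\mathbb R^m$, $m\ge2$, be defined by $J$ polynomial equalities and weak inequalities. Suppose that these polynomials and a further polynomial $G$ have integer coefficients of size at most $E$, and degrees at most an even number $D$. A nonzero minimum of $G$ on a compact connected component of the set has absolute value at least
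$$\big(2^{4-m/2}\max\{E,2m+2J\}D^m\big)^{-m2^mD^m}.$$

**(F2)** (Baldi and Mourrain, 2023, Theorem 1.7, after scaling.) For each $\mathbf K\subset\mathbb R^m$ with a ball constraint of radius $R$, there is a constant $c$ such that a polynomial with $p\ge\zeta>0$ on $\mathbf K$ lies in $Q_k(\mathbf K)$ whenever
$$k\ge c\Big(\zeta^{-1}\deg p\,\max_{[-R,R]^m}|p|\Big)^c.$$
The theorem is stated for $m\ge2$. For $m=1$, add a dummy variable and then set it to zero.

**Proposition 1.** *Fix a finite list of stage and terminal data with rational coefficients, a degree bound $\kappa$, and a rational initial state $x_0$. There is a constant $c$ such that every $T$-stage problem assembled from this list and satisfying Assumption 1 has*
$$\rho_k^*\ge\rho^*-\epsilon\qquad\text{for }0<\epsilon\le1\text{ and }k\ge(2/\epsilon)^{c^T}.$$
*At such an order, every run that stops has $\theta_{LB}>\rho^*-2\epsilon$.*

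*Proof.* Call a quantity *controlled* if it is at most $(2/\epsilon)^{c^T}$ for some $c$ depending only on the fixed data. Products and fixed powers of controlled quantities are controlled.

On $\Omega=\mathbf C_0\times\dots\times\mathbf C_{T-1}\times\mathbf X_T$, define
$$F=\sum_{t<T}l_t(\xi_t,u_t)+H(\xi_T),\qquad G=|\xi_0-x_0|^2+\sum_{t<T}|\xi_{t+1}-f_t(\xi_t,u_t)|^2.$$
Choose a rational $\varrho\in[\rho^*-\epsilon/2,\rho^*)$ with denominator $\lceil2/\epsilon\rceil$. Then $G>0$ on the compact set $\Omega\cap\{F\le\varrho\}$.

After clearing denominators, (F1) applies with $m,J=O(T)$, $D=O(1)$ and $E=O(T/\epsilon)$. So $1/G$ is controlled on this set. Since $|F|=O(T)$ on $\Omega$, there is a controlled $\Lambda\ge1$ with $F+\Lambda G\ge\varrho$ on all of $\Omega$.

For $x\in\mathbb R^n$, define
$$\begin{aligned}\Phi_T(x)&=\min_{\xi\in\mathbf X_T}\{\Lambda|\xi-x|^2+H(\xi)\},\\ \Phi_t(x)&=\min_{(\xi,u)\in\mathbf C_t}\{\Lambda|\xi-x|^2+l_t(\xi,u)+\Phi_{t+1}(f_t(\xi,u))\}.\end{aligned}$$
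Then $\Phi_0(x_0)=\min_\Omega(F+\Lambda G)\ge\varrho$. Taking $\xi=x$ shows that $\Phi_t\le l_t+\Phi_{t+1}\circ f_t$ on $\mathbf C_t$ and $\Phi_T\le H$ on $\mathbf X_T$.

Fix a cube in $\mathbb R^n$ that contains the state projections of the cubes in (F2) and their images under the dynamics. On it, each $\Phi_t$ has controlled supremum norm and Lipschitz constant $O(\Lambda)$. By Jackson's theorem, there are polynomials $P_t$ of controlled degree within $\zeta=\epsilon/(6T+6)$ of $\Phi_t$ on this cube.

The polynomials
$$l_t-P_t+P_{t+1}\circ f_t+3\zeta\qquad\text{and}\qquad H-P_T+2\zeta$$
are at least $\zeta$ on $\mathbf C_t$ and $\mathbf X_T$ respectively. By (F2), they lie in the corresponding cones $Q_k$ once $k$ exceeds a controlled quantity. We may also require $d>\deg P_t$ for all $t$.

Apply any feasible point of (3) to these polynomials and sum, using (2). This gives
$$\rho_k^*\ge P_0(x_0)-(3T+2)\zeta\ge\varrho-(3T+3)\zeta\ge\rho^*-\epsilon.$$
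The last claim follows from Section 3.3. ∎

Problems A and B are assembled from a fixed rational list. For such lists, the worst-case order needed by Moment DDP is therefore $(1/\epsilon)^{2^{\Theta(T)}}$ when $\epsilon\le1/8$. Its largest possible advantage in order over the undecomposed relaxation has the same growth.

## 6. Conclusion and future work

For quadratic dynamics, finitely many inputs and initial atoms, and extreme forward solutions, Moment DDP passes from worst-case failure to exactness at order $2rs$. Above this threshold, the guarantee $\rho_k^*$ can be replaced by $\rho^*$. With an infinite input set, no order independent of the horizon suffices. The obstruction is the single polynomial $W$ in (4), which must serve all successors of a state at once, so adding cuts cannot remove it.

The positive results assume exact forward solutions at moment vectors on the boundary of the moment cone. In addition, (10) forces accurate cuts for Problem A to have doubly exponential slopes. It remains open how much of the advantage survives limited precision, and whether a similar threshold exists for stochastic dynamics, where the number of atoms grows along the horizon.
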